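# Kernel Sliced Inverse Regression: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

Wu, Liang, and Mukherjee showed that kernel sliced inverse regression (KSIR) with Tikhonov regularization is consistent. We derive their theorem by subtracting two linear equations with an imaginary shift and taking real parts. The structure of the population operator, the sampling error, and the convergence of eigenvectors are also proved directly. The shorter argument gives a stronger result: the condition $s\sqrt n\to\infty$ on the regularization parameter weakens to $sn\to\infty$, and the rate $n^{-1/4}$ improves to $n^{-1/3}$.

## 1. Introduction

Supervised dimension reduction looks for a few functions of a predictor $X$ that retain all of its information about a response $Y$. Sliced inverse regression (SIR) [1] finds linear functions of this kind, the effective dimension reduction (e.d.r.) directions. They are eigenvectors of $T=\Sigma^{-1}\Gamma$, where $\Sigma$ is the covariance of the predictor and $\Gamma$ is the covariance of its conditional mean given $Y$. KSIR [2, 3] finds nonlinear functions by first mapping $X$ into a reproducing kernel Hilbert space. There $\Sigma^{-1}$ is usually unbounded, so Wu, Liang, and Mukherjee [4] estimate $T$ by

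$$\widehat T_s=(\widehat\Sigma^2+sI)^{-1}\widehat\Sigma\widehat\Gamma,\qquad s>0. \tag{1}$$

Their main result [4, Theorems 9 and 10] is that $\widehat T_s$ and its leading eigenvectors are consistent. The proof inserts two intermediate operators and bounds three error terms, two of them by expansion in the eigenvectors of $\Gamma$. It quotes the sampling error from [5] and passes to eigenvectors by general perturbation theory.

Later work treats related ridge estimators under extra smoothness conditions. The rate $n^{-1/4}$ is obtained in [6, 7], and rates approaching $n^{-1/3}$ are obtained in [8] when the eigenvalues of $\Sigma$ decay polynomially. These results do not cover (1), for which we know of no later proof of the theorem.

Our proof starts from the identity

$$\frac{w}{w^2+s}=\operatorname{Re}\frac1{w+\mathrm i\sqrt s}. \tag{2}$$

It shows that (1) is the real part of a ridge estimator with an imaginary parameter. The squares and products of empirical operators disappear, and the whole random error is controlled by one subtraction, equation (12) below.

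The ingredients have precedents. Subtracting the population equation from the empirical one is the standard way to analyze kernel ridge regression, as in Smale and Zhou [9]. Nonreal shifts are a classical regularization device, associated with Faddeeva and Bakushinskii; see also Schock [10]. The order $s^{-1/2}$ for the effect of operator noise on Tikhonov regularization is known in inverse problems. In [11], for example, it comes from splitting the error and applying a separate perturbation lemma. Our contribution is to combine the first two ideas into a short and complete proof for KSIR.

## 2. Kernels and Nonlinear e.d.r. Directions

Let $k$ be a Mercer kernel with feature map $\phi$ into a real separable Hilbert space $\mathcal H$, so that $k(x,x')=\langle\phi(x),\phi(x')\rangle$. We write $(f\otimes g)h=\langle g,h\rangle f$ and $f^{\otimes2}=f\otimes f$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm. Put

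$$Z=\phi(X)-\mathbb E\phi(X),\quad m(Y)=\mathbb E[Z\mid Y],\quad \Sigma=\mathbb E Z^{\otimes2},\quad \Gamma=\mathbb E\,m(Y)^{\otimes2}. \tag{3}$$

Let $w_1\ge w_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. The inverse $\Sigma^{-1}$ is defined on the range of $\Sigma$ and takes values in $(\ker\Sigma)^\perp$.

We use the model and the linear design condition of [4]. The kernel need not be bounded.

**Assumption 1.** We have $\mathbb E\,k(X,X)^2<\infty$. For some $b_1,\dots,b_d\in\mathcal H$ and some $\varepsilon$ independent of $X$,

$$Y=F(S,\varepsilon),\qquad S=(\langle b_1,Z\rangle,\dots,\langle b_d,Z\rangle)^\top. \tag{4}$$

For each $f\in\mathcal H$ there is $c\in\mathbb R^d$ with

$$\mathbb E[\langle f,Z\rangle\mid S]=c^\top S. \tag{5}$$

The argument of Li [1], carried out in a suitable basis, both defines and diagonalizes $T$. It is given in Appendix A.

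**Proposition 2.** *Under Assumption 1, the $b_j$ can be chosen in $(\ker\Sigma)^\perp$ so that $\langle b_l,\Sigma b_j\rangle=\delta_{lj}$ and*

$$\Gamma=\sum_{j=1}^{d_\Gamma}\lambda_j(\Sigma b_j)^{\otimes2},\qquad T:=\Sigma^{-1}\Gamma=\sum_{j=1}^{d_\Gamma}\lambda_j\,b_j\otimes\Sigma b_j, \tag{6}$$

*where $d_\Gamma=\operatorname{rank}\Gamma\le d$ and $\lambda_1\ge\dots\ge\lambda_{d_\Gamma}>0$. In particular, $T$ has finite rank, $\Gamma=\Sigma T$, and $Tb_j=\lambda_jb_j$ for $j\le d_\Gamma$.*

In the notation of [4], the spectral decomposition of $\Gamma$ is $\sum_j\tau_ju_j^{\otimes2}$, and hence

$$T=\sum_{j=1}^{d_\Gamma}\tau_j\,\widetilde u_j\otimes u_j,\qquad \widetilde u_j=\Sigma^{-1}u_j. \tag{7}$$

## 3. Regularized Kernel Sliced Inverse Regression

### 3.1. Estimating the Covariance Operators

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Using only the responses, partition the indices into nonempty slices $G_1,\dots,G_H$ of sizes $n_h$. Let $\overline\phi$ be the mean of all the $\phi(x_i)$, and let $\psi_h$ be the mean of $\phi(x_i)-\overline\phi$ over $G_h$. The estimators are

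$$\widehat\Sigma=\frac1n\sum_{i=1}^n(\phi(x_i)-\overline\phi)^{\otimes2},\qquad \widehat\Gamma=\sum_{h=1}^H\frac{n_h}{n}\psi_h^{\otimes2}. \tag{8}$$

Some condition on the slices is unavoidable, since a single slice gives $\widehat\Gamma=0$. In [4] it is implicit in the quoted estimate $\|\widehat\Gamma-\Gamma\|_{\rm HS}=O_p(n^{-1/2})$. We state a condition explicitly and prove that estimate. Write $m_i=m(y_i)$, and let $\overline m_i$ be the average of these vectors over the slice containing $i$.

**Assumption 3.** The slices satisfy

$$\sum_h\frac1{n_h}=O_p(1),\qquad \rho_n:=\frac1n\sum_i\|m_i-\overline m_i\|^2=O_p(n^{-1/2}). \tag{9}$$

This covers both a fixed and a growing number of slices.

1. If $Y$ takes finitely many values and each value forms a slice, then $\rho_n=0$ and $\sum_h1/n_h\le H$.
2. If $Y$ is cut into finitely many fixed bins, the first case applies to the bin label, which also satisfies (4). Here $\Gamma$ is the between-bin covariance.
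3. If $m$ has finite total variation $V$ and the ordered responses are cut into blocks of size $n_h\asymp\sqrt n$, then $\sum_h1/n_h=O(1)$ and $\rho_n\le V^2\max_hn_h/n$.

**Proposition 4.** *Under Assumptions 1 and 3,*

$$\|\widehat\Sigma-\Sigma\|_{\rm HS}+\|\widehat\Gamma-\Gamma\|_{\rm HS}=O_p(n^{-1/2}). \tag{10}$$

The proof, in Appendix B, conditions on the responses, as in the asymptotic theory of linear SIR [12, 13].

*Remark 5.* Assumption 3 is used only to obtain (10). The theorems below therefore hold for every slicing scheme that satisfies the estimate quoted in [4].

### 3.2. Regularization and Stability

The following lemma is the core of the proof. Operators are extended to the complexification of $\mathcal H$.

**Lemma 6.** *Let $A,\widehat A$ be bounded, self-adjoint, and positive semidefinite. Let $T,\widehat C$ be Hilbert-Schmidt, and put $C=AT$. If $z\neq0$ and $\operatorname{Re}z\ge0$, then*

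$$\|(\widehat A+zI)^{-1}\widehat C-(A+zI)^{-1}C\|_{\rm HS}\le\frac{\|\widehat C-C\|_{\rm HS}+\|\widehat A-A\|\,\|T\|_{\rm HS}}{|z|}. \tag{11}$$

*Proof.* Define $\widehat U$ and $U$ by $(\widehat A+zI)\widehat U=\widehat C$ and $(A+zI)U=C$. Subtracting gives

$$(\widehat A+zI)(\widehat U-U)=(\widehat C-C)-(\widehat A-A)U. \tag{12}$$

For $w\ge0$ we have $|w+z|\ge\max(w,|z|)$. By the spectral theorem, $\|(\widehat A+zI)^{-1}\|\le1/|z|$ and $\|U\|_{\rm HS}=\|(A+zI)^{-1}AT\|_{\rm HS}\le\|T\|_{\rm HS}$. These two bounds and (12) give (11). ∎

Apply the lemma to $(\Sigma,\Gamma)$ and $(\widehat\Sigma,\widehat\Gamma)$ with $z=\mathrm i\sqrt s$. For real operators $L_1,L_2$ we have $\|L_1+\mathrm iL_2\|_{\rm HS}^2=\|L_1\|_{\rm HS}^2+\|L_2\|_{\rm HS}^2$, so taking real parts does not increase the norm. By (2), with $T_s=(\Sigma^2+sI)^{-1}\Sigma\Gamma$,

$$\|\widehat T_s-T_s\|_{\rm HS}\le\frac{\|\widehat\Gamma-\Gamma\|_{\rm HS}+\|\widehat\Sigma-\Sigma\|\,\|T\|_{\rm HS}}{\sqrt s}. \tag{13}$$

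This holds for every sample, every slicing, and every $s>0$.

### 3.3. Consistency of Regularized KSIR

For $s=s(n)>0$, define

$$a(s)=\|s(\Sigma^2+sI)^{-1}T\|_{\rm HS},\qquad r_n=\frac1{\sqrt{sn}}+a(s). \tag{14}$$

The nonzero eigenvalues of $\widehat T_s$ are positive (Appendix C.2). List them with multiplicity as $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, followed by zeros. When $\widehat\lambda_j>0$, let $\widehat\beta_j$ be a corresponding unit eigenvector.

For $j\le d_\Gamma$, let $\beta_j$ be a unit eigenvector of $T$ for $\lambda_j$ that is nearest to $\widehat\beta_j$. When $\lambda_j$ is simple, as required in [4, Appendix C.1], this only selects the sign in $\beta_j=\pm b_j/\|b_j\|$.

**Theorem 7.** *Suppose that Assumptions 1 and 3 hold, $s\to0$, and $sn\to\infty$. Then $r_n\to0$ and, for $j=1,\dots,d_\Gamma$,*

$$|\widehat\lambda_j-\lambda_j|+\|\widehat\beta_j-\beta_j\|=O_p(r_n). \tag{15}$$

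*Consequently,*

$$|\langle\widehat\beta_j,\phi(x)\rangle-\langle\beta_j,\phi(x)\rangle|\le\sqrt{k(x,x)}\;O_p(r_n), \tag{16}$$

*where the $O_p$ term does not depend on $x$.*

*If $b_1,\dots,b_{d_\Gamma}$ lie in the span of finitely many $e_i$, the rate is $O_p(n^{-1/4})$ for $s\asymp n^{-1/4}$ and $O_p(n^{-1/3})$ for $s\asymp n^{-1/3}$.*

Theorem 7 rests on the following operator bound. Both are proved in Appendix C. Let $\Pi_N=\sum_{i\le N}e_i^{\otimes2}$ and $\Pi_N^\perp=I-\Pi_N$.

**Theorem 8.** *Under Assumptions 1 and 3,*

$$\|\widehat T_s-T\|_{\rm HS}\le O_p\!\left(\min\left\{\frac1{\sqrt{sn}},\frac1{s\sqrt n}\right\}\right)+a(s), \tag{17}$$

*and for every integer $N$ with $1\le N\le\operatorname{rank}\Sigma$,*

$$a(s)\le\sum_{j=1}^{d_\Gamma}\tau_j\left(\frac{s}{w_N^2}\|\Pi_N\widetilde u_j\|+\|\Pi_N^\perp\widetilde u_j\|\right). \tag{18}$$

*If $s\to0$ and $sn\to\infty$, then $\|\widehat T_s-T\|_{\rm HS}=o_p(1)$.*

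Since $s\sqrt n\to\infty$ implies $sn\to\infty$, these statements contain Theorems 9 and 10 of [4], once the following misprint is corrected.

*Remark 9.* The weights $\tau_j$ occur in the proof in [4] but are missing from its display (33). If all $\tau_j\le1$, for instance if $k(X,X)\le1$, then (17) and (18) give that display as printed. In general the weights are needed. Take $X=Y=\pm2$ with equal probabilities, $k(x,x')=xx'$, one slice per value, and $s=n^{-1/8}$. Then $\Sigma=\Gamma=4$ and $\widehat\Gamma=\widehat\Sigma$, so the error is $s/(\widehat\Sigma^2+s)=s/16+o_p(s)$. The unweighted bound would be $s/64+o_p(s)$.

## 4. Discussion

The stability bound (13) uses the model only through the equation $\Gamma=\Sigma T$ with $T$ Hilbert-Schmidt. It also explains the better rate. Perturbing $\Sigma^2+sI$ costs a factor $1/s$, whereas perturbing $\Sigma+\mathrm i\sqrt sI$ costs only $1/\sqrt s$. We make no claim that $n^{-1/3}$ is optimal.

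The same lemma handles ridge regularization, for which the details are omitted in [4]. Taking $z=s$ gives

$$\|(\widehat\Sigma+sI)^{-1}\widehat\Gamma-T\|_{\rm HS}\le O_p\!\left(\frac1{s\sqrt n}\right)+\|s(\Sigma+sI)^{-1}T\|_{\rm HS}. \tag{19}$$

The last term obeys (18) with $w_N$ in place of $w_N^2$. Appendix C.2 then applies with $Q=(\widehat\Sigma+sI)^{-1}$ and with the rate in (19) as $r_n$. Thus the ridge directions are consistent when $s\to0$ and $s\sqrt n\to\infty$.

## Appendices

## A. Proof of Proposition 2

Removing the component of $b_j$ in $\ker\Sigma$ leaves $S$ unchanged almost surely. Conditions (4) and (5) depend only on the span of the $b_j$, on which $\langle\cdot,\Sigma\cdot\rangle$ is now an inner product. Choose an orthonormal basis for this inner product, decreasing $d$ if necessary, and rotate it so that

$$\operatorname{cov}(S)=I_d,\qquad\operatorname{cov}(\mathbb E[S\mid Y])=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\lambda_1\ge\dots\ge\lambda_d\ge0. \tag{A.1}$$

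Multiplying (5) by $S_j$ and taking expectations gives $c_j=\langle f,\Sigma b_j\rangle$. Hence $\mathbb E[Z\mid S]=\sum_jS_j\Sigma b_j$. By independence, this also equals $\mathbb E[Z\mid S,\varepsilon]$. Since $Y$ is a function of $(S,\varepsilon)$,

$$m(Y)=\sum_j\mathbb E[S_j\mid Y]\,\Sigma b_j. \tag{A.2}$$

Taking covariances gives (6). The vectors $\Sigma b_j$ are linearly independent, so the rank of $\Gamma$ is the number of positive $\lambda_j$. ∎

## B. Proof of Proposition 4

For independent centered elements $V_i$ of a Hilbert space, $\mathbb E\|\sum V_i\|^2=\sum\mathbb E\|V_i\|^2$. We use this in $\mathcal H$ and in the Hilbert-Schmidt class, where $\|f\otimes g\|_{\rm HS}=\|f\|\|g\|$. All operator remainders in this appendix are in that norm.

Put $Z_i=\phi(x_i)-\mathbb E\phi(X)$. Since $\mathbb E\|m(Y)\|^4\le\mathbb E\|Z\|^4<\infty$, the variance identity gives

$$\frac1n\sum_iZ_i^{\otimes2}=\Sigma+O_p(n^{-1/2}),\qquad\frac1n\sum_im_i^{\otimes2}=\Gamma+O_p(n^{-1/2}). \tag{B.1}$$

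Centering (8) at $\mathbb E\phi(X)$ instead of $\overline\phi$ adds $(n^{-1}\sum Z_i)^{\otimes2}=O_p(1/n)$ to each estimator. This proves the claim for $\widehat\Sigma$.

For $\widehat\Gamma$, write $Z_i=m_i+\xi_i$, and let a bar denote the average over the slice containing $i$. Expanding $n^{-1}\sum_i(\overline m_i+\overline\xi_i)^{\otimes2}$ gives

$$\widehat\Gamma=\frac1n\sum_i\Big[m_i^{\otimes2}-(m_i-\overline m_i)^{\otimes2}+(\xi_i\otimes\overline m_i+\overline m_i\otimes\xi_i)+\overline\xi_i^{\,\otimes2}\Big]+O_p(1/n). \tag{B.2}$$

The first term is covered by (B.1), and the second has norm at most $\rho_n$.

Given $\mathbf y=(y_1,\dots,y_n)$, the slices are fixed and the $\xi_i$ are independent and centered. Put $v_i=\mathbb E[\|\xi_i\|^2\mid y_i]$. By Jensen's inequality, $\sum v_i^2$ and $\sum\|\overline m_i\|^4$ have expectation at most $n\mathbb E\|Z\|^4$, so both are $O_p(n)$. The variance identity and Cauchy-Schwarz now give

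$$\mathbb E\Big[\Big\|\frac1n\sum_i\xi_i\otimes\overline m_i\Big\|_{\rm HS}^2\,\Big|\,\mathbf y\Big]=\frac1{n^2}\sum_iv_i\|\overline m_i\|^2=O_p(1/n), \tag{B.3}$$

$$\mathbb E\Big[\frac1n\sum_i\|\overline\xi_i\|^2\,\Big|\,\mathbf y\Big]=\frac1n\sum_h\sum_{i\in G_h}\frac{v_i}{n_h}\le\frac1n\Big(\sum_iv_i^2\Big)^{1/2}\Big(\sum_h\frac1{n_h}\Big)^{1/2}=O_p(n^{-1/2}). \tag{B.4}$$

By the conditional Markov inequality, the remaining terms of (B.2) are $O_p(n^{-1/2})$. ∎

## C. Proof of Consistency

### C.1. Proof of Theorem 8

By (13) and (10), $\|\widehat T_s-T_s\|_{\rm HS}=O_p(1/\sqrt{sn})$. The other entry of the minimum in (17) matters only for $s>1$. It follows from Lemma 6 applied to $(\Sigma^2,\Sigma\Gamma)$ and $(\widehat\Sigma^2,\widehat\Sigma\widehat\Gamma)$ with $z=s$, since these pairs differ by $O_p(n^{-1/2})$. Also, $\Gamma=\Sigma T$ gives $T-T_s=s(\Sigma^2+sI)^{-1}T$, whose norm is $a(s)$. This proves (17).

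The operator $s(\Sigma^2+sI)^{-1}$ has norm at most $1$, and at most $s/w_N^2$ on the range of $\Pi_N$. Applying it to (7) gives (18).

Each $\widetilde u_j$ lies in the closed span of the $e_i$. Letting $s\to0$ in (18) and then increasing $N$ shows that $a(s)\to0$, which gives the last assertion. ∎

### C.2. Proof of Theorem 7

We use two textbook facts. If $L,M$ are bounded and one has finite rank, then $LM$ and $ML$ have the same nonzero eigenvalues, with multiplicities. By Weyl's inequality, the $j$th largest eigenvalues of two compact positive semidefinite operators differ by at most the operator norm of their difference.

*Eigenvalues.* Write $\widehat T_s=Q\widehat\Gamma$, where $Q=(\widehat\Sigma^2+sI)^{-1}\widehat\Sigma$ is positive semidefinite and $\|Q\|\le s^{-1/2}$. The nonzero eigenvalues of $\widehat T_s$ are those of $Q^{1/2}\widehat\Gamma Q^{1/2}$, so they are positive.

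By (10), $\|Q\|\,\|\widehat\Gamma-\Gamma\|=O_p(r_n)$. Hence $\|Q\Gamma-T\|=O_p(r_n)$ by Theorem 8. Also, by Weyl's inequality, $\widehat\lambda_j$ is within $O_p(r_n)$ of the $j$th eigenvalue of

$$Q^{1/2}\Gamma Q^{1/2}=\sum_{l=1}^{d_\Gamma}g_l^{\otimes2},\qquad g_l=\sqrt{\lambda_l}\,Q^{1/2}\Sigma b_l. \tag{C.1}$$

This operator has the same nonzero eigenvalues as the $d_\Gamma\times d_\Gamma$ Gram matrix of the $g_l$. Since $\Gamma b_j=\lambda_j\Sigma b_j$, that matrix has entries

$$\langle g_l,g_j\rangle=\sqrt{\lambda_l/\lambda_j}\,\langle\Sigma b_l,Q\Gamma b_j\rangle=\lambda_j\delta_{lj}+O_p(r_n). \tag{C.2}$$

Weyl's inequality again gives $\widehat\lambda_j=\lambda_j+O_p(r_n)$. We have $r_n\to0$ by Appendix C.1, so $\widehat\beta_j$ is defined with probability tending to one.

*Eigenvectors.* It follows that

$$(T-\lambda_jI)\widehat\beta_j=(T-\widehat T_s)\widehat\beta_j+(\widehat\lambda_j-\lambda_j)\widehat\beta_j=O_p(r_n). \tag{C.3}$$

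The fixed operator $T-\lambda_jI$ preserves the finite dimensional space $\operatorname{range}T+\operatorname{range}T^*$ and equals $-\lambda_jI$ on its orthogonal complement. It is therefore bounded below on the orthogonal complement of its kernel. By (C.3), the distance from $\widehat\beta_j$ to that kernel is $O_p(r_n)$. The nearest unit vector in the kernel is at most twice as far away. This proves (15), and (16) follows by Cauchy-Schwarz.

*Rates.* If $b_1,\dots,b_{d_\Gamma}$ lie in the range of $\Pi_N$, then $T=\Pi_NT$ by (6), so $a(s)\le s\|T\|_{\rm HS}/w_N^2$. Thus $r_n=O((sn)^{-1/2}+s)$, which gives both stated rates. ∎
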